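# Minimax Factor Model Estimation from Contemporaneous and Lagged Covariances without Incoherence

Claude

*Autonomous unpublished manuscript*

*Abstract:* The loading space of a time series factor model can be learned from lagged autocovariances when the noise is white, and from the contemporaneous covariance when the noise covariance is sparse and the loadings are incoherent. We determine what the two sources achieve together. For a Gaussian model with arbitrary loadings and a heteroskedastic noise covariance having $b$ nonzero entries per row at unknown positions, we find the minimax rate up to constant factors. The contemporaneous covariance recovers all but $O(b)$ rows of the loading matrix, and the lags are needed only to repair those rows. Consequently, a factor autocorrelation of order $[(b/p)\{1+\log(p/b)\}]^{1/2}$ suffices to attain the rate available with a known noise covariance. In a wide range of parameters, every estimator based on the sample covariance alone is inconsistent, and every guarantee that ignores sparsity is polynomially slower. When the magnitudes of the noise correlations are unrestricted, the optimal estimator runs in polynomial time. Under an additional spectral bound on the noise, we identify a region with a low-degree computational barrier.

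## 1. Introduction

A factor model represents a $p$-dimensional time series, observed at $t=1,\dots,n$, as
$$
y_t=Ax_t+\epsilon_t, \tag{1.1}
$$
where $A$ is a $p\times r$ matrix with orthonormal columns, $x_t$ is a latent process, and $\epsilon_t$ is white noise with covariance $\Sigma$. The target is the column space $\mathcal M(A)$. Write $\Gamma_k=\operatorname{Cov}(x_{t+k},x_t)$. If factors and noise are independent, the observed covariances are
$$
\Sigma_y(0)=A\Gamma_0A^\top+\Sigma,\qquad \Sigma_y(k)=A\Gamma_kA^\top\quad(k\ge1).
$$

Each identity has its own literature. Lam, Yao and Bathia (2011) and Lam and Yao (2012) use the positive lags. They need no structure on $\Sigma$, but lose accuracy when the factors are only weakly autocorrelated. Approximate factor models use lag zero (Chamberlain and Rothschild, 1983; Fan, Liao and Mincheva, 2013), where the signal is larger but $\Sigma$ causes a bias. HeteroPCA removes this bias when the support of $\Sigma$ is known and the loadings are *incoherent*, meaning that all rows of $A$ are small (Zhang, Cai and Wu, 2022; Zhou and Chen, 2025).

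Zhao and Chen (2026) propose using both sources, by applying HeteroPCA to the sum of the sample covariance and the Lam–Yao matrix. Their analysis assumes incoherence and a known support with at most $b$ entries per row. They point out that it establishes neither optimality nor an advantage over HeteroPCA applied at lag zero alone. The basic question is therefore open: can the two sources together achieve something that neither achieves separately, and how much?

We answer this question with both structural assumptions removed. The support is unknown and the loadings are arbitrary. This allows, for example, a sector factor that loads on a group of series no larger than a cluster of correlated errors. Let $\lambda_0$ and $\lambda_1$ be the sizes of $\Gamma_0$ and $\Gamma_1$. Suppose that the noise variances are at most one and that $\|\Sigma\|\le K$, which holds automatically for $K=b$. We prove that the minimax rate is
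$$
\frac1{\lambda_0}\sqrt{\frac{p(\lambda_0+K)}n}
+\min\left\{\frac K{\lambda_0},\ \frac1{\lambda_1}\sqrt{\frac{b\{1+\log(p/b)\}(\lambda_0+K)}n}\right\}, \tag{1.2}
$$
truncated at one. For $K=b$ this holds at every sparsity level $2\le b\le p$. For smaller $K$ it holds under Condition 3 below. The full dimension $p$ is paired only with the strong contemporaneous signal. The weak lagged signal has to resolve a problem of dimension about $b$.

The mechanism is a counting inequality. Let $\mathcal G_i$ be the support of row $i$ of $\Sigma$, and let $A_j$ be row $j$ of $A$. Then
$$
\sum_{i=1}^p\sum_{j\in\mathcal G_i}\|A_j\|^2\le br. \tag{1.3}
$$
Thus, for all but $O(b)$ rows of $\Sigma_y(0)$, the corrupted entries have little total leverage, and robust regression can overcome them. The remaining rows are unknown and may be completely wrong. They form a sparse error, which a weak but unbiased source of information can correct.

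Several lines of work are related. Gao and Tsay (2022) and Qiao, Wang, Yao and Zhang (2025) use the sample covariance to assist an autocovariance method, without exploiting sparsity of $\Sigma$. Zhang and Mondelli (2024) obtain sharp limits for rank-one estimation with known row and column noise covariances. Low-rank plus sparse decompositions allow an unknown support, but assume incoherence or bounded spikiness (Chandrasekaran et al., 2011; Agarwal, Negahban and Wainwright, 2012; Shen and Xia, 2023). Kong, Qiao and Sen (2023) take a combinatorial approach to a different problem, in which coordinates of the observations themselves are corrupted. The role of row deletion in identification goes back to Anderson and Rubin (1956).

Our estimator also borrows known ingredients. These are the loss of Huber (1964), lagged instruments (Reiersøl, 1941), barycentric spanners (Awerbuch and Kleinberg, 2008), and the correction of a sparsely biased estimate by a noisier unbiased one (Bastani, 2021).

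The paper makes three contributions. First, it proves matching upper and lower bounds for (1.2). Second, it proves that joint estimation can be strictly better in rate than either approach alone. Third, it gives conditions for attaining (1.2) in polynomial time, together with a low-degree lower bound that matches them up to logarithmic factors.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Notation and Preliminaries

For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ for the spectral, Frobenius and largest-entry norms, and $\sigma_j(M)$ for the $j$th singular value. Row $i$, viewed as a column vector, is $M_i$. For an index set $J$, the matrix $M_J$ is $M$ with the rows outside $J$ set to zero. The same notation applies to vectors. For $p\times r$ matrices with orthonormal columns, the loss is
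$$
d(U,A)=\|UU^\top-AA^\top\|=\|(I-UU^\top)A\|.
$$

Let $\operatorname{clip}_h(x)=\max\{-h,\min(x,h)\}$, applied entrywise to arrays. The Huber loss $\phi_h$ is the convex function with $\phi_h(0)=0$ and derivative $\operatorname{clip}_h$. For a subspace $V\subset\mathbb R^p$ with orthogonal projector $P_V$, define
$$
\mathcal C=\{z:\|z\|\le1,\ \|z\|_1\le\sqrt b\},\qquad
\mathcal C_V=\mathcal C+\{v\in V:\|v\|\le1\}.
$$

A *spanner* of a finite collection of vectors is a linearly independent subcollection that expresses every vector with coefficients in $[-2,2]$. One can be found in polynomial time (Section S1.4). Given a matrix $W$ and an integer $s$, let $H_1$ index a spanner of its rows. Remove these rows, let $H_2$ index a spanner of the rest, and continue for $2s$ steps, allowing empty sets. We call $H_1\cup\dots\cup H_{2s}$ an *$s$-guard* of $W$.

### 2.2 Models and Estimation Approach

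Fix $r\ge1$ and $\kappa\ge2$. Throughout,
$$
p\ge8r,\qquad 2\le b\le p,\qquad 1\le K\le b,\qquad 0<\lambda_1\le c_0\lambda_0,
$$
where $b$ is an integer and $c_0\le1/10$ is a small constant depending only on $r$. Strongly autocorrelated factors are included by taking $\kappa$ large in Condition 2.

**Condition 1.** In (1.1), $A^\top A=I_r$. The $\epsilon_t$ are independent $N(0,\Sigma)$ vectors, independent of the factor process. Each row of $\Sigma$ has at most $b$ nonzero entries, $\max_i\Sigma_{ii}\le1$, and $\|\Sigma\|\le K$.

**Condition 2.** The process $x_t$ is centered, stationary and Gaussian, with
$$
\Gamma_0\succeq\lambda_0I_r,\qquad
\sum_{k\in\mathbb Z}\|\Gamma_k\|\le\kappa\lambda_0,\qquad
\lambda_1\le\sigma_r(\Gamma_1)\le\|\Gamma_1\|\le\kappa\lambda_1.
$$

Let $\mathcal P(b,K,\lambda_0,\lambda_1)$ be the class of these models. Put
$$
\ell=1+\log(p/b),\qquad \Lambda=\lambda_0+K,\qquad \beta=\min(1,K/\lambda_0),
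$$
$$
\rho_0(m)=\frac{\sqrt{p\Lambda/m}}{\lambda_0},\qquad
\rho_1(m)=\frac{\sqrt{b\ell\Lambda/m}}{\lambda_1},\qquad
\rho(m)=\rho_0(m)+\rho_1(m).
$$
The rate (1.2) is then
$$
\psi=\min\big[1,\ \rho_0(n)+\min\{\beta,\rho_1(n)\}\big].
$$

A *fold of size $m$* consists of $2m$ consecutive observations. Let $Y$ have the first, third, fifth, … of these as columns, and let $Y'$ have the second, fourth, sixth, …. The fold gives the two covariance matrices
$$
S_0=YY^\top/m,\qquad S_1=Y'Y^\top/m.
$$

The main step halves the error of a current estimate $U$. It uses $S_0$ to build a small convex set that nearly contains the required correction, and then uses $S_1$ to select a point of that set. The constants $C_*$, $\eta$, $s/b$ and $R$ depend only on $(r,\kappa)$ and are fixed in the proofs.

> **Algorithm 1** (Joint refinement)
>
> **Input:** an estimate $U$, an error level $e$, and two unused folds of size $m$.
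>
> 1. Compute $S_0$ from the first fold. Set $\tau=C_*\sqrt{\ell/m}$ and $h_j=\tau+\eta e\lambda_0b^{-1/2}\|U_j\|$. Let $B$ have rows
> $$B_i\in\arg\min_{z\in\mathbb R^r}\sum_{j=1}^p\phi_{h_j}\big((S_0)_{ij}-U_j^\top z\big).$$
> 2. Let $H$ be an $s$-guard of $[B,U]$, and set $V=\mathcal M([B_{H^c},U_{H^c},U])$.
> 3. Compute $S_1$ from the second fold, and set $\widehat D=S_1U(U^\top S_1U)^{-1}-U$.
> 4. Project each column of $\widehat D$ onto $Re\,\mathcal C_V$ in Euclidean distance, obtaining $\widetilde D$.
>
> **Output:** an orthonormal basis $U^+$ of $\mathcal M(U+\widetilde D)$. If $U^\top S_1U$ or $U+\widetilde D$ has rank below $r$, output $U$.

### 2.3 Extension to Factors Weaker than the Noise

When $\lambda_0$ is much larger than $K$, principal components provide a starting value. Otherwise the leading principal components may be pure noise, and the starting value must also use both covariances.

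Let $\mathcal D_V=\operatorname{conv}\{uv^\top:u,v\in\mathcal C_V\}$. To obtain a tractable relaxation, let $\mathcal L$ be the set of $p\times p$ matrices satisfying
$$
\|M\|_F\le1,\qquad \sum_{i,j}|M_{ij}|\le b,\qquad
\sum_i\|M_i\|\le\sqrt b,\qquad \sum_j\|(M^\top)_j\|\le\sqrt b.
$$
For an orthonormal basis $(v_k)$ of $V$, put
$$
\mathcal D_V^+=\Big\{M+\sum_k(v_kz_k^\top+z_k'v_k^\top):M\in\mathcal L,\ z_k,z_k'\in\mathcal C_V\Big\}.
$$
For $z,z'\in\mathcal C$ we have $zz'^\top\in\mathcal L$. Since $(z+v)(z'+v')^\top=zz'^\top+v(z'+v')^\top+zv'^\top$, it follows that $\mathcal D_V\subset\mathcal D_V^+$. Projection onto $\mathcal C_V$ or $\mathcal D_V^+$ is a second-order cone program.

The constants $\zeta$, $q$ and $R_0$ below depend only on $(r,\kappa)$. The large constants $C_1$ and $C_2$ also depend on a failure probability $\alpha$.

> **Algorithm 2** (Joint initialization)
>
> **Input:** two unused folds of size $m$.
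>
> 1. Compute $\bar S=\operatorname{clip}_{\zeta\lambda_0/b}(S_0)$ from the first fold. Let $V$ be spanned by its leading $\min(q,p)$ left singular vectors.
> 2. Set $\mathcal D=\mathcal D_V^+$ if $\lambda_1\ge C_2b\sqrt{\ell/n}$, and $\mathcal D=\mathcal D_V$ otherwise.
> 3. Compute $S_1$ from the second fold and project it onto $R_0\lambda_1\mathcal D$ in Frobenius distance.
>
> **Output:** the leading $r$ left singular vectors of the projection.

**Definition 2.1** ($\widehat A$). Set $e_0=\frac12\min(1,C_1K/\lambda_0)$ and $m_0=\lfloor n/8\rfloor$. Let $U_P$ contain the leading $r$ eigenvectors of $S_0$ from the first fold of size $m_0$. If $e_0<2C_2\rho(n)$, put $\widehat A=U_P$.

Otherwise, start from $U_P$ if $\lambda_0\ge C_1K$, and from Algorithm 2 applied to the first two folds of size $m_0$ if $\lambda_0<C_1K$. Let $e_k=2^{-k}e_0$, and let $T$ be the largest integer with $e_T\ge C_2\rho(n)$. For $k=1,\dots,T$, apply Algorithm 1 with level $e_{k-1}$ and fold size $m_k=\lfloor2^{k-T}n/16\rfloor$. The last output is $\widehat A$.

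These folds use at most $4\sum_{k=0}^Tm_k\le n$ observations.

## 3. Theory

The upper bound requires one relation between the parameters.

**Condition 3.** $b^2\ell\le p\Lambda$.

Because $b\ell\le p$, Condition 3 always holds when $K=b$. This is the case in which the noise covariance is restricted only by its sparsity and bounded variances. For general $K$, it holds whenever $b\le\lambda_0$ or $b^2\ell\le p$.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is $C=C(r,\kappa,\alpha)$ such that, under Conditions 1–3 and for $n\ge C$,*
$$
\Pr\{d(\widehat A,A)\le C\psi\}\ge1-\alpha .
$$
*The estimator runs in polynomial time if $K=b$, or $\lambda_0\ge CK$, or $\lambda_1\ge Cb\sqrt{\ell/n}$.*

As usual, singular value decompositions and second-order cone programs of polynomial size count as polynomial-time operations. The next theorem shows that $\psi$ cannot be improved. It does not need Condition 3.

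**Theorem 2.** *There is $c=c(r)>0$ such that the following hold for every $n$, with $\mathcal P=\mathcal P(b,K,\lambda_0,\lambda_1)$.*

*(i) Every estimator $\widetilde A$ satisfies $\sup_{\mathcal P}\Pr\{d(\widetilde A,A)\ge c\psi\}\ge1/4$.*

*(ii) There is a symmetric set $\mathcal G$, with at most $b$ entries per row, such that (i) holds with $\ell$ replaced by $1$ even when $\Sigma$ is known to be supported on $\mathcal G$.*

*(iii) If $\widetilde A$ depends on the data only through the lag-zero sample covariance, centered or not, then $\sup_{\mathcal P}\Pr\{d(\widetilde A,A)\ge c\beta\}\ge1/4$.*

*All three statements remain true when the loadings are restricted by $\max_i\|A_i\|^2\le1/(cb)$.*

Theorems 1 and 2(i) identify the minimax rate. By (ii), knowing the support saves at most a factor $\sqrt\ell$ in the worst case. The last assertion shows that lags can be necessary even when the loadings are spread over order $b$ series. The phenomenon does not require a factor concentrated on one series.

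If $\Sigma$ itself were known, the minimax rate would be $\min\{1,\rho_0(n)\}$. This follows from (S1.1), (S1.4) and Family I in the proof of Theorem 2. Now
$$
\frac{\rho_1(n)}{\rho_0(n)}=\frac{\lambda_0}{\lambda_1}\sqrt{\frac{b\ell}p}.
$$
Hence, whenever the bias matters in the sense that $\rho_0(n)=o(\beta)$, the known-covariance rate is attainable if and only if
$$
\lambda_1/\lambda_0\gtrsim\sqrt{b\ell/p}. \tag{3.1}
$$
For bounded $b$, an autocorrelation of order $\sqrt{(\log p)/p}$ is enough.

To compare with the lagged approach, recall that its guarantees use the whiteness and size of the noise but not its sparsity. Any such guarantee holds over the larger class $\mathcal P(p,K,\lambda_0,\lambda_1)$, to which Theorem 2(i) also applies. Substituting the factor-strength exponents of Zhao and Chen (2026) in Theorems 1 and 2 gives the following.

**Corollary 3.** *Let $\lambda_0\asymp p^{1-\delta_0}$, $\lambda_1\asymp p^{1-\delta}$ and $K=b\asymp p^\gamma$, where $\delta_0\le\delta\le1$ and $1-\delta_0\le\gamma<1$. The minimax rate is*
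$$
\min\Big\{1,\ n^{-1/2}\big(p^{\delta_0+(\gamma-1)/2}+p^{\delta+\gamma-1}\sqrt{\log p}\big)\Big\},
$$
*and it is attained in polynomial time. No function of the lag-zero sample covariance is uniformly consistent, however large $n$ is. If sparsity is dropped while $\Sigma_{ii}\le1$ and $\|\Sigma\|\le b$ are kept, no estimator has a worst-case rate faster than $\min\{1,n^{-1/2}p^{\delta+(\gamma-1)/2}\}$.*

The gain over the last rate is polynomial whenever $\delta>\delta_0$. For example, take $\gamma=\delta_0=1/2$ and $\delta=3/4$.

| Method | Sample size for consistency |
|---|---|
| Sample covariance alone | None suffices |
| Any method, with sparsity dropped from the class | $n\gg p$ is necessary |
| Joint estimator $\widehat A$ | $n\gg p^{1/2}\log p$ is necessary and sufficient |

At these exponents, the bounds of Lam and Yao (2012) and Zhao and Chen (2026) require $n\gg p^{3/2}$, although under weaker distributional assumptions. At the other extreme, $b=K=p$ with $\lambda_0\le p$, the rate $\psi$ reduces to the Lam–Yao rate $\min(1,p^\delta n^{-1/2})$.

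It remains to consider the parameters for which Theorem 1 does not guarantee polynomial time. There the whole contemporaneous signal can be hidden in $\Sigma$, and the problem resembles sparse principal component analysis.

**Theorem 4.** *Let $r=1$ and $\lambda_0\le K/16$, and assume Condition 3. There are a mixture $P$ of models in $\mathcal P(b,K,\lambda_0,\lambda_1)$ and a pure-noise law $Q$, with covariance as in Condition 1, that have the following property. If $1\le\nu\le n$ and $\lambda_1\sqrt{n\nu}/b\le c$, then every polynomial $f$ of degree at most $\nu$ in the observations satisfies*
$$
|\mathbb E_Pf-\mathbb E_Qf|\le C\,\frac{\lambda_1\sqrt{n\nu}}b\,\{\operatorname{Var}_Q(f)\}^{1/2}.
$$
*Here $c$ and $C$ are absolute constants.*

In this region, when $\rho_0(n)\to0$, consistent estimation is possible as soon as $\lambda_1\gg\sqrt{bK\ell/n}$. Polynomials of polylogarithmic degree cannot separate the model from pure noise until $\lambda_1$ reaches $b/\sqrt n$, up to logarithmic factors. This is also where the relaxation in Algorithm 2 succeeds. Theorem 4 is evidence of computational hardness, not a lower bound against all efficient algorithms.

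## 4. Discussion

Contemporaneous and lagged covariances play different roles in optimal loading-space estimation. The first reduces a $p$-dimensional problem to a sparse one, and the second solves the sparse problem. A small amount of serial dependence, quantified by (3.1), therefore replaces both incoherence and knowledge of the noise support.

The results have several limits. The number of factors and the condition number are bounded, and the tuning uses $(b,K,\lambda_0,\lambda_1)$. The constants are chosen for the proofs, and no numerical performance is claimed. When $K\ll b$ and Condition 3 fails, the lower bounds remain valid, but we do not claim that they are sharp. In the upper bound, the distributional assumptions enter only through Lemma 1. Extending that lemma would extend Theorem 1 to other noise laws.

# Supplementary Material

## S1. Proofs and Referenced Results

Unnumbered constants $c$ and $C$ depend only on $(r,\kappa)$ and may change between lines. For a fold of size $m$, write $Y=AX+Z$ and $Y'=AX'+Z'$. The noise matrices $Z$ and $Z'$ are independent. Put
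$$
\widehat\Gamma_0=XX^\top/m,\qquad \widehat\Gamma_1=X'X^\top/m,\qquad L_k=A\widehat\Gamma_kA^\top .
$$

We use two elementary facts. First, if $L$ has column space $\mathcal M(A)$ and $U$ contains the leading $r$ left singular vectors of $\widehat L$, then
$$
d(U,A)\le\frac{\|(I-UU^\top)L\|}{\sigma_r(L)}\le\frac{2\|\widehat L-L\|}{\sigma_r(L)}. \tag{S1.1}
$$
Second, $e\le e_0$ implies $\lambda_0e\le C_1K\le C_1\sqrt{b\Lambda}$, and hence
$$
\frac{\lambda_0}{\lambda_1}\sqrt{\frac\ell m}\le\frac{C_1\rho_1(m)}e . \tag{S1.2}
$$

### S1.1 Proof of Theorem 1

*Proof.* The lemmas used here are proved below. By Lemma 1(a), (S1.1) and Markov's inequality, there is $C_0=C_0(r,\kappa,\alpha)\ge1$ such that, for $n$ larger than a constant depending on $(r,\kappa,\alpha)$,
$$
d(U_P,A)\le C_0\{\rho_0(n)+K/\lambda_0\} \tag{S1.3}
$$
with probability at least $1-\alpha/2$. Here we used $p/(n\lambda_0)\le\rho_0(n)^2$, and the bound is trivial if $\rho_0(n)>1$. Take $C_1=4C_0$, and note that $\beta/2\le e_0\le C_1\beta/2$. The constant $C_2\ge C_1$ is chosen last.

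Suppose that $e_0<2C_2\rho(n)$. Then $\beta\le4C_2\rho(n)$, and therefore
$$
\beta\le4C_2\big[\rho_0(n)+\min\{\beta,\rho_1(n)\}\big].
$$
Together with (S1.3) and $d\le1$, this proves the error bound.

Now suppose that $e_0\ge2C_2\rho(n)$. Then $\rho(n)\le\beta$, so $\psi=\rho(n)$. By (S1.2) and the definition of $T$,
$$
\sqrt{\ell/n}\le C_1\rho(n)/e_0\le2^{-T}C_1/C_2 .
$$
Thus $2^{-T}n\ge(C_2/C_1)^2\ell$. For large $C_2$, every fold has size at least $\ell$, and
$$
m_k\ge2^{k-T}n/32,\qquad
\frac{\rho(m_k)}{e_{k-1}}\le\frac3{C_2}\,2^{-(T-k)/2}\qquad(1\le k\le T).
$$

If $\lambda_0\ge C_1K$, then (S1.3) shows that the starting value has error at most $e_0$. If $\lambda_0<C_1K$, then $e_0=1/2$, and Lemma 6 gives the same conclusion with failure probability at most $CC_1/C_2$.

By Lemma 5 and the last display, the failure probabilities of the $T$ refinements sum to at most $CC_1/C_2$. Choose $C_2$ so that the total failure probability is at most $\alpha$. Outside the failure event,
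$$
d(\widehat A,A)\le e_T<2C_2\rho(n)=2C_2\psi .
$$

Finally, $T\le\log_2n$, and every step other than projection onto $\mathcal D_V$ takes polynomial time. That projection is not used if $\lambda_0\ge C_1K$ or $\lambda_1\ge C_2b\sqrt{\ell/n}$. If $K=b$ and Algorithm 2 is called, then $b\sqrt{\ell/n}\le\lambda_1\rho_1(n)\le\lambda_1/C_2$, so it is not used in that case either. ∎

**Lemma 1** (Sampling errors). *Consider one fold of size $m$.*

*(a) For $k=0,1$, $\mathbb E\|\widehat\Gamma_k-\Gamma_k\|\le C\lambda_0/\sqrt m$. Moreover,*
$$
\mathbb E\|S_0-L_0-\Sigma\|\le C\big(\sqrt{p\Lambda/m}+p/m\big). \tag{S1.4}
$$

*For the remaining parts, assume $m\ge\ell$ and $\rho(m)\le1$. Let $\tau=C_*\sqrt{\ell/m}$, with $C_*$ a large absolute constant.*

*(b) There is a decomposition $S_0=L_0+\Sigma+N+F$ with $\|N\|_{\max}\le\tau$, such that $\omega_0=b\tau+\|N\|+\|F\|_F$ satisfies $\mathbb E\omega_0\le C\lambda_0\rho_0(m)$.*

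*(c) Let $V$ be a random subspace of dimension at most $q\ge1$, with $(V,X,X')$ independent of $(Z,Z')$. Put $N_1=S_1-L_1$ and*
$$
\omega_1=\sup_{u,v\in\mathcal C_V}u^\top N_1v,\qquad
\omega_2=\sup_{M\in\mathcal L}\langle M,N_1\rangle .
$$
*Then $\mathbb E\omega_1\le Cq\lambda_1\rho_1(m)$ and $\mathbb E\omega_2\le C\lambda_1\rho_1(m)+Cb\sqrt{\ell/m}$.*

*Proof.* (a) Isserlis' formula and Condition 2 bound the variance of each entry of $\widehat\Gamma_k$ by $2\kappa^2\lambda_0^2/m$. Next, with $W=ZZ^\top/m-\Sigma$,
$$
S_0-L_0-\Sigma=W+(AXZ^\top+ZX^\top A^\top)/m .
$$
We have $\mathbb E\|ZX^\top/m\|_F^2=\operatorname{tr}\Sigma\operatorname{tr}\Gamma_0/m\le Cp\lambda_0/m$. Result A in Section S1.4 gives $\mathbb E\|W\|\le C(\sqrt{pK/m}+p/m)$.

(b) Each $W_{ij}$ is an average of $m$ independent centered variables with uniformly bounded subexponential norm. Thus $\mathbb EW_{ij}^4\le C/m^2$. Since $m\ge\ell$, Bernstein's inequality gives $\Pr(|W_{ij}|>\tau)\le2\exp(-4\ell)$ for large $C_*$. With $N=\operatorname{clip}_\tau(W)$, the Cauchy–Schwarz inequality yields
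$$
\mathbb E\|W-N\|_F^2\le Cp^2\exp(-2\ell)/m\le Cb^2/m. \tag{S1.5}
$$
Let $F$ be the sum of $W-N$ and the two cross terms. The claim follows because $b\sqrt{\ell/m}\le\lambda_0\rho_0(m)$ by Condition 3, and $p/m\le\lambda_0\rho_0(m)^2$.

(c) Let $\epsilon\sim N(0,\Sigma)$. For $z\in\mathcal C$,
$$
z^\top\epsilon\le2\sqrt{b\ell}+\|\epsilon-\operatorname{clip}_{2\sqrt\ell}(\epsilon)\|.
$$
The last norm has second moment at most $p\exp(-2\ell)\le b$. Also $\mathbb E\|P_V\epsilon\|^2\le qK\le qb$ for fixed $V$. Therefore
$$
\mathbb E\sup_{u\in\mathcal C_V}u^\top\epsilon\le w:=C\sqrt{qb\ell}. \tag{S1.6}
$$

Write $N_1=A\Phi^\top+\Phi'A^\top+Z'Z^\top/m$, where $\Phi=ZX'^\top/m$ and $\Phi'=Z'X^\top/m$. Given $(V,X,X')$, each column of $\Phi$ or $\Phi'$ has law $N(0,\sigma^2\Sigma)$, for a random $\sigma$ with $\mathbb E\sigma\le C\sqrt{\lambda_0/m}$. By (S1.6), the first two terms contribute at most $Cw\sqrt{\lambda_0/m}$ to $\mathbb E\omega_1$.

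For the third term, fix $V$ and use the notation of Result B. The set $\Sigma^{1/2}\mathcal C_V$ has width at most $w$ and radius at most $2\sqrt K$. By Result B, the set $Z^\top\mathcal C_V$ has expected radius at most $C(w+\sqrt{Km})$. Its expected width is at most $w\sqrt m$, because $Zg$ has law $N(0,\|g\|^2\Sigma)$ for fixed $g$. Applying Result B conditionally on $Z$ gives
$$
\mathbb E\sup_{u,v\in\mathcal C_V}u^\top Z'Z^\top v/m\le C\big(w^2/m+w\sqrt{K/m}\big).
$$
Since $b\ell/m\le\lambda_1\rho_1(m)^2$, the bound on $\omega_1$ follows.

If $M\in\mathcal L$ and $a$ is a unit vector, then $Ma$ and $M^\top a$ lie in $\mathcal C$. The first two terms of $N_1$ therefore contribute at most $C\sqrt{b\ell\lambda_0/m}$ to $\mathbb E\omega_2$. The argument for (S1.5) also applies to $Z'Z^\top/m$. Splitting this matrix into its clipped part and the remainder bounds its contribution by $b\tau+Cb/\sqrt m$. ∎

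In both algorithms, $\widehat\Gamma_0$ refers to the first fold and $\widehat\Gamma_1$ to the second. Let $\mathcal E$ be the event that $\|\widehat\Gamma_k-\Gamma_k\|\le\lambda_1/4$ for $k=0,1$. Lemma 1(a) and (S1.2) give $\Pr(\mathcal E^c)\le CC_1\rho(m)/e$ for any $e\le e_0$. On $\mathcal E$,
$$
\tfrac12\lambda_0I\preceq\widehat\Gamma_0\preceq2\kappa\lambda_0I,\qquad
\tfrac34\lambda_1\le\sigma_r(\widehat\Gamma_1)\le\|\widehat\Gamma_1\|\le2\kappa\lambda_1 . \tag{S1.7}
$$

**Lemma 2** (Projection). *Let $\mathcal K$ be a compact convex subset of a Euclidean space, with $\mathcal K=-\mathcal K$. The projection $\widehat x$ of $x+\xi$ onto $\mathcal K$ satisfies*
$$
\|\widehat x-x\|\le2\operatorname{dist}(x,\mathcal K)+\Big(2\sup_{u\in\mathcal K}\langle u,\xi\rangle\Big)^{1/2}.
$$

*Proof.* Let $x^\circ$ be the projection of $x$, and put $z=\widehat x-x^\circ$. The optimality condition for $\widehat x$ gives
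$$
\|z\|^2\le\langle x-x^\circ+\xi,z\rangle\le\|x-x^\circ\|\,\|z\|+2\sup_{u\in\mathcal K}\langle u,\xi\rangle .
$$
Solve this inequality for $\|z\|$ and apply the triangle inequality. ∎

The next lemma is the quantitative form of (1.3). It is deterministic.

**Lemma 3** (All but $O(b)$ rows are recovered). *Let $0<\eta,e\le1/2$. Suppose that $d(U,A)\le e$, that (S1.7) holds, and that $\omega_0\le\eta e\lambda_0$. Then the matrix $B$ in Algorithm 1 satisfies*
$$
\|(B-L_0U)_{J^c}\|_F\le C\eta e\lambda_0
$$
*for some set $J$ with $|J|\le Cb\eta^{-4}$. The constant $C$ does not depend on $\eta$.*

*Proof.* Put $\theta=\eta e\lambda_0/\sqrt b$ and $w_j=\|U_j\|$, so that $h_j=\tau+\theta w_j$ and $\sum_jw_j^2=r$. The residual matrix at the target $L_0U$ is
$$
E=S_0-L_0UU^\top=\Sigma+N+\Delta,\qquad \Delta=L_0(I-UU^\top)+F .
$$
Here $\|\Delta\|_F\le Ce\lambda_0$ and $\Delta U=FU$. For row $i$, define
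$$
J_i=\mathcal G_i\cup\{j:|\Delta_{ij}|>\theta w_j/2\},\qquad
g_i=\sum_{j\in\mathcal G_i}w_j^2+\frac{4\|\Delta_i\|^2}{\theta^2}.
$$
Then $\sum_{j\in J_i}w_j^2\le g_i$. Each $j$ lies in at most $b$ of the sets $\mathcal G_i$, so
$$
\sum_ig_i\le br+4\|\Delta\|_F^2/\theta^2\le Cb\eta^{-2}. \tag{S1.8}
$$
Consequently, at most $Cb\eta^{-4}$ rows have $g_i>\eta^2$.

The negative gradient of the $i$th objective at the target is $\xi_i=\sum_j\operatorname{clip}_{h_j}(E_{ij})U_j$. The quantity $|\operatorname{clip}_{h_j}(E_{ij})-N_{ij}-\Delta_{ij}|$ is

- zero for $j\notin J_i$;
- at most $|\Delta_{ij}|$ for $j\in J_i\setminus\mathcal G_i$;
- at most $2\tau+\theta w_j+|\Delta_{ij}|$ for $j\in\mathcal G_i$.

Also $\sum_{j\in J_i}|\Delta_{ij}|w_j\le\|\Delta_i\|\sqrt{g_i}\le\theta g_i/2$. Hence
$$
\|\xi_i\|\le\|(NU+FU)_i\|+2\tau\sum_{j\in\mathcal G_i}w_j+\tfrac32\theta g_i .
$$
The indicator matrix of the support of $\Sigma$ has spectral norm at most $b$. By (S1.8), the sum of $g_i^2$ over rows with $g_i\le\eta^2$ is at most $Cb$. Therefore
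$$
\Big(\sum_{i:\,g_i\le\eta^2}\|\xi_i\|^2\Big)^{1/2}\le C\omega_0+C\theta\sqrt b\le C\theta\sqrt b . \tag{S1.9}
$$
In particular, at most $Cb$ of these rows have $\|\xi_i\|\ge\theta/8$. Let $J$ consist of them and of the rows with $g_i>\eta^2$.

Fix $i\notin J$, and let $f(z)=\sum_j\phi_{h_j}(E_{ij}-U_j^\top z)$. If $\|z\|\le\theta/2$ and $j\notin J_i$, then $|E_{ij}-U_j^\top z|\le h_j$. On this ball, the terms with $j\notin J_i$ are thus quadratic, with total Hessian at least $(1-g_i)I\succeq I/2$. The other terms are convex. It follows that
$$
f(z)\ge f(0)-\|\xi_i\|\,\|z\|+\|z\|^2/4\qquad(\|z\|\le\theta/2).
$$
On the boundary of the ball, the right side exceeds $f(0)$. By convexity, every minimizer lies inside the ball, and it then has norm at most $4\|\xi_i\|$. Now apply (S1.9). ∎

The errors in the rows $J$ can be arbitrarily large. The guard converts them into a sparse term of controlled size.

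**Lemma 4** (Guards). *Let $W$ have $q$ columns, and let $H$ be an $s$-guard of $W$. Suppose that $u$ agrees with some $v\in\mathcal M(W)$ outside a set $J$ with $|J|\le s$. Then $u=v_{H^c}+z$, where $z$ has at most $(2q+1)s$ nonzero entries and*
$$
\max(\|v_{H^c}\|,\|z\|)\le(2+2\sqrt q)\|u\|.
$$

*Proof.* A row $i\notin H$ is present at every step of the construction of $H$. The spanner property therefore gives $v_i^2\le4q\|v_{H_k}\|^2$ for every $k$. At least $s$ of the $2s$ disjoint sets $H_k$ avoid $J$, and $v=u$ on these sets. Summing over them gives $sv_i^2\le4q\|u\|^2$. Hence $\|v_{J\setminus H}\|\le2\sqrt q\|u\|$.

Since $v=u$ outside $J$, we obtain $\|v_{H^c}\|\le(1+2\sqrt q)\|u\|$. Finally, $z=u-v_{H^c}$ is supported on $H\cup J$, and $|H|\le2sq$. ∎

**Lemma 5** (One refinement). *The constants of Algorithm 1 can be chosen so that the following holds. Let $e\le e_0$, $m\ge\ell$ and $\rho(m)\le1$, and let $U$ be computed from observations outside the two folds. Then*
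$$
\Pr\{d(U,A)\le e,\ d(U^+,A)>e/2\}\le CC_1\rho(m)/e .
$$

*Proof.* The space $V$ has dimension at most $3r$. Jointly with the factors, it is independent of the noise in the second fold. Let $\eta$ and $c'\le1/8$ be small constants, chosen below. By Lemma 1 and Markov's inequality, the event
$$
\mathcal E\cap\{\omega_0\le\eta e\lambda_0\}\cap\{\omega_1\le c'e\lambda_1\}
$$
fails with probability at most $CC_1\rho(m)/e$, where $C$ here also depends on $\eta$ and $c'$. Work on this event and assume $d(U,A)\le e$. The constants in the rest of the proof do not depend on $\eta$ or $c'$.

Since $e\le1/2$, we have $\sigma_r(U^\top A)^2\ge3/4$. Define
$$
A_*=A(U^\top A)^{-1},\qquad D=A_*-U=(I-UU^\top)A_* .
$$
Then $\sigma_r(A_*)\ge1$, $\|A_*\|\le2$ and $\|D\|\le2e$.

*Step 1: the convex set nearly contains the columns of $D$.* We have $L_0U=A_*G$, where $G=U^\top L_0U\succeq\frac38\lambda_0I$. Let $J$ be the set in Lemma 3. Let $D^\circ$ agree with $D$ on the rows in $J$ and with $BG^{-1}-U$ on the others. Then $\|D^\circ-D\|_F\le C\eta e$.

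Each column of $D^\circ$ has norm at most $Ce$ and agrees outside $J$ with a vector in $\mathcal M([B,U])$. Take $s=b\lceil C\eta^{-4}\rceil\ge|J|$. By Lemma 4 and the Cauchy–Schwarz inequality, each column lies in $Re\,\mathcal C_V$ for $R=C\eta^{-2}$.

*Step 2: the lagged error is small on that set.* Put $\Xi=N_1U$ and $Q=U^\top S_1U$. Because $\mathcal M(U)\subset V$, we have $\|U^\top\Xi\|\le\omega_1$ and $\|u^\top\Xi\|\le\omega_1$ for all $u\in\mathcal C_V$. By (S1.7),
$$
\sigma_r(Q)\ge\tfrac9{16}\lambda_1-\omega_1\ge\lambda_1/2 .
$$
Moreover, $L_1U=A_*U^\top L_1U=A_*(Q-U^\top\Xi)$. This gives the exact identity
$$
\widehat D-D=(\Xi-A_*U^\top\Xi)Q^{-1}.
$$
Since $\|u\|\le2$ on $\mathcal C_V$, it follows that $\|u^\top(\widehat D-D)\|\le10\omega_1/\lambda_1\le10c'e$ for all $u\in\mathcal C_V$.

*Step 3: projection.* Applying Lemma 2 to each column yields
$$
\|\widetilde D-D\|\le C\eta e+C\sqrt{Rc'}\,e .
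$$
Choose first $\eta$ and then $c'$ so that the right side is at most $e/2$. Then $U+\widetilde D$ has rank $r$, and
$$
d(U^+,A)=\|(I-U^+U^{+\top})A_*U^\top A\|\le\|A_*-U-\widetilde D\|\le e/2 .\qquad∎
$$

**Lemma 6** (Initialization). *The constants of Algorithm 2 can be chosen so that the following holds. Let $\lambda_0<C_1K$, $m\ge\ell$ and $\rho(m)\le1$. With $\mathcal D=\mathcal D_V$, the output has error above $1/2$ with probability at most $CC_1\rho(m)$. With $\mathcal D=\mathcal D_V^+$, the same holds after adding $Cb\sqrt{\ell/m}/\lambda_1$ to this bound.*

*Proof.* Let $\zeta\le1$ and $h=\zeta\lambda_0/b$. Until the last step, the constants do not depend on $\zeta$. Work on $\mathcal E\cap\{\omega_0\le\zeta\lambda_0/2\}$, where $\tau\le h/2$.

Put $\widetilde S=\operatorname{clip}_h(L_0+N+F)$. The matrix $\bar S-\widetilde S$ vanishes off the support of $\Sigma$ and has entries bounded by $2h$. Its spectral norm is therefore at most $2\zeta\lambda_0$. Clipping is $1$-Lipschitz and fixes $N$, so $\|\widetilde S-N\|_F\le\|L_0+F\|_F\le C\lambda_0$. Hence $\|\bar S\|\le C\lambda_0$, and
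$$
\|\bar S-P_V\bar S\|\le2\zeta\lambda_0+\|N\|+C\lambda_0/\sqrt q\le3\zeta\lambda_0
$$
when $q$ is a sufficiently large multiple of $\zeta^{-2}$.

Let $\mathcal I=\{i:\|A_i\|^2\le\zeta/(4\kappa b)\}$, so that $|\mathcal I^c|\le4\kappa rb/\zeta$. On $\mathcal I\times\mathcal I$, the entries of $L_0$ are bounded by $h/2$, so clipping fixes $L_0+N$. On this block, $|\widetilde S-L_0-N|\le|F|$ entrywise. It follows that the $\mathcal I\times\mathcal I$ block of $P_V\bar S-L_0$ has spectral norm at most $6\zeta\lambda_0$.

Define
$$
\Omega=(A_{\mathcal I}\widehat\Gamma_0A_{\mathcal I}^\top+\zeta\lambda_0I)^{-1}A_{\mathcal I},\qquad W=P_V\bar S\Omega .
$$
The rows of $\Omega$ vanish outside $\mathcal I$. The singular value decomposition of $A_{\mathcal I}\widehat\Gamma_0^{1/2}$ gives
$$
\|\Omega\|\le\frac{\|\widehat\Gamma_0^{-1/2}\|}{2\sqrt{\zeta\lambda_0}}\le\frac1{\lambda_0\sqrt\zeta}.
$$
Since $A_{\mathcal I}\widehat\Gamma_0A_{\mathcal I}^\top\Omega=A_{\mathcal I}-\zeta\lambda_0\Omega$, we obtain $\|(W-A)_{\mathcal I}\|\le7\sqrt\zeta$. Also $\|W\|\le C/\sqrt\zeta$.

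The matrix $A^\circ=W+(A-W)_{\mathcal I^c}$ therefore satisfies $\|A^\circ-A\|\le7\sqrt\zeta$, and its columns lie in $C\zeta^{-1}\mathcal C_V$. For $R_0=C\zeta^{-2}$, it follows that
$$
A^\circ\widehat\Gamma_1A^{\circ\top}\in R_0\lambda_1\mathcal D_V,\qquad
\|A^\circ\widehat\Gamma_1A^{\circ\top}-L_1\|_F\le C\sqrt\zeta\,\lambda_1 .
$$

Let $\omega=\sup_{M\in\mathcal D}\langle M,N_1\rangle$. Then $\omega=\omega_1$ for $\mathcal D_V$, and $\omega\le2q\omega_1+\omega_2$ for $\mathcal D_V^+$. By Lemma 2 and (S1.1), the output has error at most
$$
C\sqrt\zeta+C(R_0\omega/\lambda_1)^{1/2}.
$$
Fix $\zeta$ so that the first term is at most $1/4$. Lemma 1 and Markov's inequality, with $e_0=1/2$, bound the probability that the second term exceeds $1/4$ or that the working event fails. ∎

### S1.2 Proof of Theorem 2

*Proof.* The packing argument is standard in sparse principal component analysis; see Vu and Lei (2013). Here we also choose the noise to cancel every change in the contemporaneous covariance.

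*Reduction.* Put
$$
k=\lceil K/8\rceil,\qquad q=\lfloor p/(2k)\rfloor,\qquad
s=\lfloor\tfrac12\min(b/k,q)\rfloor,\qquad \mu_j=\lambda_j/k\quad(j=0,1).
$$
Then $k\asymp K$, $q\asymp p/K$, $1\le s\le q/2$ and $s\asymp b/K$.

Consider the one-factor model $u_t=af_t+\epsilon_t'$ in $\mathbb R^q$. Here $a$ is a unit vector, and $f_t$ is a Gaussian MA(1) process with variance $\mu_0$ and lag-one covariance $\mu_1$. The noise covariance $\Sigma'$ satisfies $0\preceq\Sigma'\preceq I$ and has at most $2s$ nonzero entries per row.

Repeat every coordinate $k$ times. The resulting model has loading $a\otimes\mathbf 1_k/\sqrt k$, factor $\sqrt kf_t$, and noise covariance $\Sigma'\otimes\mathbf 1_k\mathbf 1_k^\top$. Add $r-1$ independent factors with the same law, having constant loadings on disjoint groups of $\lfloor p/(2r)\rfloor$ further coordinates. Give all further coordinates zero noise. This model belongs to $\mathcal P$. The added coordinates carry no information about $a$, and the embedding preserves $d$.

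Let $a_0$ have its first $s$ entries equal to $s^{-1/2}$ and the others zero. For a unit vector $v$ supported on the last $q-s$ coordinates and $0<t\le1/2$, set
$$
a=\sqrt{1-t^2}\,a_0+tv,\qquad \Delta=aa^\top-a_0a_0^\top .
$$
Then $\|\Delta\|=t$, and two such loadings satisfy $d(a,a')\ge t\|v-v'\|/\sqrt2$. Every $v$ used below has at least $s$ nonzero entries, all of equal magnitude. This gives $\max_i\|A_i\|^2\le C/b$, as required for the last assertion of the theorem.

We use two families of noise covariances:

- **Family I:** $\Sigma'=I/2$, with $v$ dense.
- **Family II:** $\Sigma'=I/2-\mu_0\Delta$, with $\mu_0t\le1/4$ and $v$ having $s$ nonzero entries.

Both satisfy the requirements on $\Sigma'$. Let $P_v$ be the law of the data, and let $P_0$ be the law at $t=0$.

*Divergences.* Let $\mathsf J$ be the $n\times n$ matrix with ones directly above and below the diagonal and zeros elsewhere. Its eigenvalues $d_j$ lie in $[-2,2]$. Rotate the time index to diagonalize $\mathsf J$. The observations become independent, with covariances $C_j+c_j\Delta$, where
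$$
C_j=I/2+(\mu_0+\mu_1d_j)a_0a_0^\top .
$$
In Family I, $c_j=\mu_0+\mu_1d_j$. In Family II, $c_j=\mu_1d_j$.

In Family I the determinant does not depend on $a$, so
$$
\operatorname{KL}(P_v\|P_0)=\sum_j\frac{c_j^2t^2}{1/2+c_j}\le\frac{Cnt^2\mu_0^2}{1+\mu_0}. \tag{S1.10}
$$

In Family II, $M_j=c_jC_j^{-1/2}\Delta C_j^{-1/2}$ has norm at most $4\mu_1t\le1/10$. Its contribution to the divergence is therefore at most $\|M_j\|_F^2$. Expand
$$
\Delta=t^2(vv^\top-a_0a_0^\top)+t\sqrt{1-t^2}\,(a_0v^\top+va_0^\top).
$$
Since $t^2(1+\mu_0)\le1$, we get
$$
\operatorname{KL}(P_v\|P_0)\le Cn\mu_1^2\Big(t^4+\frac{t^2}{1+\mu_0}\Big)\le\frac{Cnt^2\mu_1^2}{1+\mu_0}. \tag{S1.11}
$$

*Parts (i) and (ii).* Result D gives a packing of dense vectors with log-cardinality at least $cq$. It also gives a packing of $s$-sparse vectors with log-cardinality at least $cs\ell$. In Family I take
$$
t=c\min\Big\{1,\frac{\sqrt{q(1+\mu_0)/n}}{\mu_0}\Big\}\asymp\min\{1,\rho_0(n)\}.
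$$
In Family II take
$$
t=c\min\Big\{1,\frac1{\mu_0},\frac{\sqrt{s\ell(1+\mu_0)/n}}{\mu_1}\Big\}\asymp\min\{\beta,\rho_1(n)\}.
$$
For small $c$, Result E applies by (S1.10) and (S1.11). Thus every estimator has error at least a constant multiple of $t$, with probability at least $1/4$, under some member of the family. The larger of the two values of $t$ has order $\psi$, which proves (i).

For (ii), fix the support of $v$ in Family II and vary only its signs. The packing then has log-cardinality at least $cs$. All noise covariances in the two families lie on one fixed set with at most $2sk\le b$ entries per row. The same argument applies with $\ell$ replaced by $1$.

*Part (iii).* Use Family II with $v=\pm v_0$ and $t=\min\{1/2,1/(4\mu_0)\}\asymp\beta$. Both models have lag-zero covariance $G=I/2+\mu_0a_0a_0^\top$. We must also show that the fluctuations of the sample covariance do not reveal the sign.

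The process $G^{-1/2}u_t$ has identity covariance and lag-one covariance $\varrho gg^\top$, where $g$ is a unit vector. Since $G\succeq\mu_0aa^\top$,
$$
\varrho=\mu_1a^\top G^{-1}a\le\mu_1/\mu_0\le c_0 .
$$
In an orthonormal basis starting with $g$, the whitened data matrix has independent rows. The first is $N(0,I+\varrho\mathsf J)$ and the others are standard Gaussian.

Condition on the other $r-1$ factor paths. Let $\mathcal S\subset\mathbb R^n$ be spanned by these paths and the constant vector. Let $n'=\dim\mathcal S^\perp$ and $\mathsf J'=P_{\mathcal S^\perp}\mathsf JP_{\mathcal S^\perp}$. Since $\|\mathsf J-\mathsf J'\|_F\le4\sqrt r$, Pinsker's inequality shows that replacing $\mathsf J$ by $\mathsf J'$ changes the law by $O(\sqrt r\varrho)$ in total variation. If $n'=0$, all rows are now standard Gaussian.

If $n'\ge1$, rotate the time index by an independent Haar orthogonal matrix that fixes $\mathcal S$ pointwise. This leaves the full sample covariance unchanged, whether or not it is centered. The standard Gaussian rows remain standard and independent of the first row. On $\mathcal S^\perp$, the first row becomes the scale mixture $N(0,QI)$, where $Q=1+\varrho z^\top\mathsf J'z$ and $z$ is uniform on the unit sphere of $\mathcal S^\perp$. By convexity, its divergence from the standard Gaussian law is at most
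$$
\frac{n'}2\,\mathbb E(Q-1)^2
=\frac{\varrho^2}2\cdot\frac{(\operatorname{tr}\mathsf J')^2+2\operatorname{tr}(\mathsf J'^2)}{n'+2}
\le6r^2\varrho^2 .
$$
Here we used $|\operatorname{tr}\mathsf J'|\le2r$ and $\operatorname{tr}(\mathsf J'^2)\le4n'$.

Under either sign, the law of the sample covariance is thus within $O(r\varrho)$ in total variation of the law obtained from a standard Gaussian whitened matrix. That law does not depend on the sign. For small $c_0$, the two laws are within total variation $1/2$ of each other. Every test then errs with probability at least $1/4$ under one of them, which proves (iii). ∎

### S1.3 Proof of Theorem 4

*Proof.* We adapt the moment calculation of Ding, Kunisky, Wein and Bandeira (2024). Use the reduction of Section S1.2, in which now $\mu_0\le1/2$. Let $a$ have a uniformly random support of size $s$, with independent symmetric entries $\pm s^{-1/2}$ on it. Take $\Sigma'=I/2-\mu_0aa^\top$, and let $P$ be the resulting mixture. Under $Q$, the $u_t$ are independent $N(0,I/2)$ vectors.

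Rescale by $\sqrt2$ and diagonalize $\mathsf J$. These linear maps preserve polynomial degree. Given $a$, the observations are then independent $N(0,I+\varrho d_jaa^\top)$ vectors, with $\varrho=2\mu_1$. Their likelihood ratios $\mathsf L_a$ with respect to $Q$ satisfy
$$
\mathbb E_Q\mathsf L_a\mathsf L_{a'}=\prod_j(1-\varrho^2d_j^2x^2)^{-1/2},\qquad x=a^\top a'.
$$
By Hermite orthogonality, the components of degree $2i$ contribute exactly the term in $x^{2i}$, and the odd components vanish. For $i\le n/2$, comparison with $(1-4\varrho^2x^2)^{-n/2}$ bounds the coefficient of $x^{2i}$ by $(4n\varrho^2)^i/i!$.

Let $a$ and $a'$ be independent, and let $O$ be the size of the intersection of their supports. Given $O$, the variable $sx$ is a sum of $O$ independent signs. Hence
$$
\mathbb Ex^{2i}\le2^ii!\,s^{-2i}\,\mathbb EO^i .
$$
Expand $O^i$ as a sum over ordered $i$-tuples of indices in the support of $a$. Each successive index either repeats one of at most $i$ earlier indices, or is one of at most $s$ new indices. A new index lies in the support of $a'$ with conditional probability at most $s/q$. Thus $\mathbb EO^i\le(i+s^2/q)^i$.

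Let $\mathsf L^{\le\nu}$ be the projection of $dP/dQ$ onto polynomials of degree at most $\nu$. We have shown that
$$
\|\mathsf L^{\le\nu}-1\|_{L^2(Q)}^2\le\sum_{i\ge1}\Big\{8n\varrho^2\Big(\frac\nu{s^2}+\frac1q\Big)\Big\}^i .
$$
Condition 3 and $\lambda_0\le K$ give $b^2\le2pK$. The expression in braces is therefore at most $Cn\nu\lambda_1^2/b^2$. Summing the geometric series and applying the Cauchy–Schwarz inequality completes the proof. ∎

### S1.4 Referenced Theorems and Lemmas

The constants in this subsection are absolute.

**Result A** (Koltchinskii and Lounici, 2017). *If $Z$ has $m$ independent $N(0,\Sigma)$ columns, then*
$$
\mathbb E\|ZZ^\top/m-\Sigma\|\le C\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/m}+\operatorname{tr}\Sigma/m\Big).
$$

**Result B** (Chevet's inequality; Vershynin, 2018, Theorem 8.7.1). *For a bounded set $\mathcal U$, define its width $w(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}u^\top g$, with $g$ standard Gaussian, and its radius $\operatorname{rad}(\mathcal U)=\sup_{u\in\mathcal U}\|u\|$. If $G$ has independent standard Gaussian entries, then*
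$$
\mathbb E\sup_{u\in\mathcal U,\,v\in\mathcal V}u^\top Gv\le C\{w(\mathcal U)\operatorname{rad}(\mathcal V)+w(\mathcal V)\operatorname{rad}(\mathcal U)\}.
$$

**Result C** (Awerbuch and Kleinberg, 2008). *From a finite collection of vectors, one can select in polynomial time a basis of their span that expresses every vector of the collection with coefficients in $[-2,2]$.*

**Result D** (Varshamov–Gilbert bounds; Massart, 2007, Lemmas 4.7 and 4.10). *For integers $1\le s\le q$, there are $M\ge2$ vectors in $\{0,\pm s^{-1/2}\}^q$, each with exactly $s$ nonzero entries, whose pairwise distances are at least $c$ and for which $\log M\ge cs\{1+\log(q/s)\}$.*

**Result E** (Fano's inequality, and Pinsker's inequality for $M=2$; Tsybakov, 2009, Chapter 2). *Let $M\ge2$, and suppose that $\operatorname{KL}(P_j\|P_0)\le(\log M)/10$ for $j=1,\dots,M$. Then every test among $P_1,\dots,P_M$ has maximal error probability at least $1/4$.*
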